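# The number of weights in approximate conjunctive decompositions and its implications for focal points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dempster-Shafer Theory (DST), the conjunctive decomposition of a mass function is carried by its focal points. With $k$ focal sets besides the frame, there can be $2^k$ of them. Chaveroche, Davoine and Cherfaoui, who introduced focal points, suggested designing approximations that act on the decomposition weights. We study the worst-case limits of all such approximations, measuring the error on masses in total variation. For every $\varepsilon>0$, there is a $\delta>0$ such that, for large $k$, every $\delta$-approximation of an explicit mass function has at least $2^{(1-\varepsilon)k}$ weights. This holds wherever the weights are placed, even if negative masses are tolerated. We then find a sharp threshold. For fixed $\alpha$ and $\delta>0$, among mass functions giving at least $\alpha$ to the frame, the worst-case number of weights needed for error $\delta$ is $2^{\Theta(k)}$ if $\alpha+\delta<1/2$, and polynomial in $k$ if $\alpha+\delta>1/2$. The polynomial approximations are explicit and have nonnegative masses. We also deduce that approximating the uniform probability on $k$ states, within a fixed plausibility error below $1/16$, takes $2^{\Omega(k)}$ disjunctive weights.

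## 1. Introduction

Dempster-Shafer Theory [1] describes uncertain evidence about a finite frame $\Omega$ by a *mass function*, which distributes a unit of belief among subsets of $\Omega$. The *conjunctive decomposition* [2] describes the same evidence as a combination of elementary pieces, each made of a subset and a *weight*. The Cautious rule and related rules for dependent sources [3] operate on these weights.

There are two ways to compute the weights exactly. The Fast Möbius Transform [4] visits the whole powerset. The method of Chaveroche, Davoine and Cherfaoui [5, 6] visits only the intersections of focal sets, called *focal points*, since all other weights equal 1. This can be a large saving, but $k$ focal sets may still generate $2^k$ focal points.

Approximation is the natural next step. Most existing methods reduce the number of focal sets [7, 8, 9] or coarsen the frame [10]. Section 4.3 of [5] suggests working on the weights instead. It computes the effect of changing one weight, and shows on an example that deleting a weight can create a negative mass. Section 4.2 of the same article argues against transferring mass to $\Omega$ (*discounting*), and generalizes the decomposition so as to avoid it. This leaves two questions. How many weights can an approximation save? Does discounting help?

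We answer both in the worst case, for the total variation distance between mass functions. Let $k$ be the number of focal sets other than $\Omega$.

- **Accurate approximations save almost nothing in the exponent.** For every $\varepsilon>0$ and large $k$, a small constant error can still require $N^{1-\varepsilon}$ weights, where $N=2^k$ is the number of focal points (Theorem 1).
- **There is a sharp threshold.** Fix a lower bound $\alpha$ on the mass of $\Omega$ and an error $\delta>0$. Exponentially many weights can be necessary if $\alpha+\delta<1/2$ (Theorem 2). Polynomially many always suffice if $\alpha+\delta>1/2$ (Theorem 3).

The lower bounds allow arbitrary new weights on arbitrary subsets, and they cover the generalized decomposition of [5]. We know of no earlier lower bound on the size of approximate decompositions.

The closest earlier results come from probability theory. Cuppens showed that a law with an atom of mass above $1/2$ has a convergent logarithmic series for convolution (see [11] and [12, Theorem 3.1]). Truncating such series gives classical signed approximations [13]. Our upper bound starts from the same series, and its new part is the removal of the negative masses. In the other direction, Kutlu [14] used unavoidable zeros of a characteristic function to exclude approximation by laws having such a logarithm. On a finite frame, approximation is always possible, because decomposable mass functions are dense. We show that a zero forces the approximations to be exponentially long.

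Section 2 fixes the notation. Section 3 states our results on logarithms of polynomials, and Section 4 applies them to DST. Section 5 concludes. The longer proofs are in Appendix A.

## 2. Background

Logarithms are natural unless a base is shown.

### 2.1. Mass and commonality functions

A mass function is a map $m:2^\Omega\to[0,1]$ whose values sum to 1. We allow $m(\emptyset)>0$. Its *focal sets* are the sets of nonzero mass, and its *focal points* are their intersections. The *commonality function* of any real function $m$ on $2^\Omega$ is its zeta transform
$$q(B)=\sum_{A\supseteq B}m(A).$$
The conjunctive rule multiplies commonality functions. We write $m^{*j}$ for the conjunctive combination of $j$ copies of $m$. In particular, $m^{*0}$ gives mass 1 to $\Omega$.

### 2.2. Conjunctive decomposition

**Definition 1** (*Length*). A *decomposition* of a real function $m$ on $2^\Omega$ is a family $\mathcal W$ of proper subsets of $\Omega$, with weights $w(A)\ge0$, such that
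$$\forall B\subseteq\Omega,\qquad q(B)=\prod_{A\in\mathcal W,\ B\not\subseteq A}w(A).\tag{1}$$
The *length* $\ell(m)$ is the least possible $|\mathcal W|$, or $\infty$ if there is no decomposition.

A mass function with $m(\Omega)>0$ has a unique decomposition, up to weights equal to 1 [2]. Its other weights lie on focal points [5, Corollary 1]. The generalized decomposition of [5], defined inside a set $C\subsetneq\Omega$, has the form (1) with one additional weight $w(C)=0$.

**Example 1.** Let $\Omega=\{1,\dots,k\}$ and $0\le\alpha<1$. Define
$$m_{k,\alpha}(\Omega)=\alpha,\qquad m_{k,\alpha}(\Omega\setminus\{i\})=\frac{1-\alpha}{k}\quad(1\le i\le k).$$
This source rules out one random state and is discounted at rate $\alpha$. For $\alpha>0$, it has $2^k$ focal points.

### 2.3. Approximation

We use the total variation distance
$$d(m,m')=\frac12\sum_{A\subseteq\Omega}|m(A)-m'(A)|.$$
Between mass functions, it bounds the error on every belief, plausibility and commonality value.

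**Definition 2** (*Approximate length*). For $\delta>0$, let $\ell_\delta(m)$ be the least length of a mass function $m'$ with $d(m,m')\le\delta$.

Suppose that $m$ has $k$ focal sets other than $\Omega$. Discounting slightly and decomposing exactly gives $\ell_\delta(m)\le2^k$. If $1\le\delta k\le k$, moving the $\lfloor\delta k\rfloor$ smallest of these $k$ masses to $\Omega$ gives
$$\ell_\delta(m)\le2^{k-\lfloor\delta k\rfloor}.\tag{2}$$

### 2.4. Multilinear polynomials

Every real function $F$ on $\{0,1\}^n$ is a unique multilinear polynomial, whose coefficients form its Möbius transform. Let $\|F\|$ be the sum of their absolute values. Then
$$|F(x)|\le\|F\|,\qquad\|FG\|\le\|F\|\,\|G\|.$$
Setting variables to 0 does not increase this norm. Throughout, we write
$$S(x)=\frac{x_1+\dots+x_n}{n}.$$

## 3. Logarithms of polynomials

### 3.1. Problem statement and intuition

Encode a subset $B$ in Example 1 by the indicator vector $x$ of its complement. Then $q=\alpha+(1-\alpha)S$, and the weights correspond to the monomials of $\log q$. We must therefore decide whether a small perturbation of $q$ can have a logarithm with few monomials.

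The function $\alpha+(1-\alpha)t$ has a zero inside the unit disc when $\alpha<1/2$. By Rouché's theorem, this zero survives the addition of any power series of coefficient norm below $1-2\alpha$. The logarithm then gains $2\pi i$ along a loop around the zero, whereas a polynomial returns to its initial value. Since an error $\delta$ corresponds to a norm $2\delta$, this suggests the threshold $\alpha+\delta=1/2$.

This picture is not yet a proof. The perturbation need not be a function of $S$, and we only have information at finitely many real points, where every function is a polynomial. Sections 3.2 and 3.3 deal with these two issues. Section 3.4 provides the tool for the other side of the threshold.

### 3.2. From weights to one variable

**Lemma 1** (*Weights as monomials*). Let $T_1,\dots,T_n\subseteq\Omega$ and put $B(x)=\bigcup_{j:\,x_j=0}T_j$. Let $m$ be a real function on $2^\Omega$, and put $G(x)=q(B(x))$. Then
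$$G(x)=\sum_{A\subseteq\Omega}m(A)\prod_{j:\,T_j\not\subseteq A}x_j,\qquad\text{so that}\qquad\|G\|\le\sum_A|m(A)|.$$
If $\ell(m)<\infty$, there is a polynomial $K$ with at most $\ell(m)$ nonconstant monomials such that $K=\log G$ wherever $G\ne0$.

**Proof.** The displayed monomial is the indicator of $B(x)\subseteq A$. This gives the first claim. For a shortest decomposition, take
$$K(x)=\sum_{A\in\mathcal W,\ w(A)>0}\log w(A)\,\Big(1-\prod_{j:\,T_j\not\subseteq A}x_j\Big).$$
If $G(x)\ne0$, no zero weight occurs in (1) at $B(x)$, so $K(x)=\log G(x)$. ∎

**Definition 3** (*$\theta$-logarithm*). Let $0<\theta<1$. A multilinear polynomial $K$ is a *$\theta$-logarithm* if there is a polynomial $H$ with $\|H\|\le\theta$ such that
$$K(x)=\log\big(S(x)+H(x)\big)\qquad\text{whenever }S(x)>\theta.$$

A $\theta$-logarithm is also a $\theta'$-logarithm for $\theta<\theta'<1$.

**Property 1** (*Restriction*). Let $K$ be a $\theta$-logarithm in $n$ variables. Keep $n'>\theta n$ variables and set the others to 0. Up to an additive constant, the result is a $(\theta n/n')$-logarithm.

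**Proof.** If $S'$ is the mean of the remaining variables, then $S+H=\frac{n'}n\big(S'+\frac n{n'}H\big)$. ∎

We now use the symmetrization of Minsky and Papert [15]. For $0\le a\le n$, define
$$e_a(z)=\frac{z(z-1)\cdots(z-a+1)}{n(n-1)\cdots(n-a+1)}.$$
Comparing factors gives
$$|e_a(z)|\le1\qquad\text{for }z\in\mathbb C\text{ with }|z|+a\le n,\tag{3}$$
$$0\le e_a(u)\le(u/n)^a\qquad\text{for integers }0\le u\le n.\tag{4}$$
Moreover, $e_a(u)=0$ for integers $0\le u<a$.

**Lemma 2** (*Symmetrized logarithm*). Let $K$ be a $\theta$-logarithm in $n$ variables. There are a univariate polynomial $p$ with $\deg p\le\deg K$ and real numbers $h_{j,a}$ with $\sum_a|h_{j,a}|\le\theta^j$ such that, for all integers $u$ with $\theta n<u\le n$,
$$p(u)=\log\frac un+\sum_{j\ge1}\sum_{a=0}^nh_{j,a}\Big(\frac nu\Big)^je_a(u).\tag{5}$$

**Proof.** At points with exactly $u$ ones, we have $|H|\le\theta<S$. Hence
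$$K=\log S+\sum_{j\ge1}\frac{(-1)^{j-1}}j\,\frac{H^j}{S^j}.$$
Average this identity over these points. A monomial of degree $a$ has average $e_a(u)$. Take $h_{j,a}$ to be the sum of the coefficients of degree $a$ in $(-1)^{j-1}H^j/j$, and use $\|H^j\|\le\theta^j$. ∎

### 3.3. The degree of a $\theta$-logarithm

Apart from the logarithm, every term of (5) is a single-valued function of a complex variable $u$. The next two lemmas show that these terms cannot compensate for the logarithm unless $p$ has high degree.

**Lemma 3** (*Linear degree for every $\theta<1$*). For every $\theta\in(0,1)$, there is $c>0$ such that, for all large $n$, every $\theta$-logarithm in $n$ variables has degree at least $cn$.

**Proof.** See Appendix A.1. ∎

**Lemma 4** (*Almost full degree for small $\theta$*). For every $\eta>0$, there is $\theta\in(0,1)$ such that, for all large $n$, every $\theta$-logarithm in $n$ variables has degree at least $(1-\eta)n$.

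**Proof.** See Appendix A.2. ∎

### 3.4. Truncating a logarithm while keeping nonnegativity

To obtain few weights, we would like to truncate the series of $\log(1+s)$. Negative coefficients in the exponential are an obstacle, since they can become negative masses.

**Example 2.** Truncation at order 3 gives
$$\exp\Big(s-\frac{s^2}2+\frac{s^3}3\Big)=1+s+\frac{s^4}4+\frac{s^5}{20}-\frac{s^6}{30}+\cdots$$

Lévy [16] observed that a polynomial with some negative coefficients can have an exponential with none. We need a quantitative instance of this phenomenon.

**Lemma 5** (*Nonnegative truncation*). For odd $r\ge1$, let
$$P_r(s)=\sum_{j=1}^r\frac{(-1)^{j-1}}js^j+150\,r^5\sum_{j=r+1}^{2r+1}s^j.$$
All Taylor coefficients of $e^{P_r(s)}-1-s$ are nonnegative.

**Proof.** See Appendix A.3. ∎

For fixed $s\in(0,1)$, the added terms are exponentially small in $r$.

## 4. Implications for Dempster-Shafer Theory

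### 4.1. Accurate approximations can need almost $2^k$ weights

**Theorem 1** (*Near-optimality of the number of focal points*). For every $\varepsilon>0$, there are $\delta>0$ and $k_0$ with the following property. If $k\ge k_0$ and $0\le\alpha\le\delta$, then every real function $m'$ with $d(m_{k,\alpha},m')\le\delta$ satisfies
$$\ell(m')\ge2^{(1-\varepsilon)k}.$$

**Proof.** Choose $\eta\in(0,1/2)$ with $h_2(\eta)<\varepsilon$, where $h_2$ is the binary entropy in bits. Take $\theta$ from Lemma 4, and choose $\delta\in(0,1)$ with $3\delta/(1-\delta)\le\theta/3$.

We may assume $\ell(m')<\infty$. Apply Lemma 1 with $T_j=\{j\}$, both to $m'$ and to $m'-m_{k,\alpha}$. The commonality function of $m'$ becomes
$$\alpha+(1-\alpha)S+E,\qquad\|E\|\le2\delta.$$
This equals $(1-\alpha)(S+H)$ with $\|H\|\le\theta/3$. Thus, up to a constant, the polynomial $K$ of Lemma 1 is a $(\theta/3)$-logarithm.

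Let $n=\lfloor k/2\rfloor\ge k/3$. By Property 1 and Lemma 4, every set of $n$ variables contains the variables of some monomial of $K$ of degree at least $(1-\eta)n$. One such monomial is contained in at most $\sum_{i\le\eta k}\binom ki\le2^{h_2(\eta)k}$ of these sets. Therefore
$$\ell(m')\ge\binom kn2^{-h_2(\eta)k}\ge\frac{2^{(1-h_2(\eta))k}}{k+1},$$
which exceeds $2^{(1-\varepsilon)k}$ for large $k$. ∎

By (2), the loss $\varepsilon$ in the exponent cannot be removed for any fixed $\delta$.

### 4.2. The threshold between exponential and polynomial length

The exponential lower bound persists for much larger errors, and it does not need the symmetry of Example 1. Call sets $A_1,\dots,A_k$ *irredundant* if, for each $i$, some state $\omega_i\notin A_i$ belongs to all the other $A_j$.

**Theorem 2** (*Diffuse evidence needs exponentially many weights*). For every $\gamma\in(0,1/2)$, there are $c,\mu_0>0$ with the following property. Let $\delta\ge0$, and suppose that a mass function $m$ has irredundant focal sets $A_1,\dots,A_k$ with
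$$m(A_i)\le\mu\le\mu_0\quad(1\le i\le k),\qquad\sum_{i=1}^km(A_i)\ge\frac12+\delta+\gamma.$$
Then, whatever the other focal sets of $m$, every real function $m'$ with $d(m,m')\le\delta$ satisfies $\ell(m')\ge e^{c/\mu}$.

**Proof.** See Appendix A.4. ∎

**Theorem 3** (*Short approximations with nonnegative masses*). Let $\gamma,\varepsilon\in(0,1/2)$. There is an integer
$$D=O\Big(\frac1\gamma\log\frac1{\gamma\varepsilon}\Big)$$
such that every mass function $m$ admits a mass function $m'$ with $m'(\Omega)>0$ and
$$d(m,m')\le\max\Big\{0,\ \frac12+\gamma-m(\Omega)\Big\}+\varepsilon,$$
whose weights differ from 1 only on intersections of at most $D$ focal sets of $m$. In particular, $\ell(m')\le k^D$ if $m$ has $k$ focal sets other than $\Omega$.

**Proof.** The case $k=0$ is trivial. Otherwise, let $\nu$ be the restriction of $m$ to proper subsets of $\Omega$, rescaled to total mass 1. Put
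$$a=\max\{m(\Omega),\tfrac12+\gamma\},\qquad\beta=\frac{1-a}a\le e^{-4\gamma},\qquad m_1=\frac{\nu^{*0}+\beta\nu}{1+\beta}.$$
Then $d(m,m_1)=a-m(\Omega)$.

For odd $r$, write $P_r(s)=\sum_jp_js^j$ and $e^{P_r(s)}=\sum_jf_js^j$. Define
$$m'=e^{-P_r(\beta)}\sum_{j\ge0}f_j\beta^j\nu^{*j}.$$
By Lemma 5, this is a mass function, and $m'\ge e^{-\xi}m_1$ pointwise, where
$$\xi=P_r(\beta)-\log(1+\beta)\le\big(1+150r^5(r+1)\big)\beta^{r+1}\le301\,r^6e^{-4\gamma r}.$$
Hence $m'(\Omega)>0$ and $d(m_1,m')\le1-e^{-\xi}\le\xi$. Some odd $r=O(\gamma^{-1}\log(1/(\gamma\varepsilon)))$ makes the last bound on $\xi$ at most $\varepsilon$.

Let $D=2r+1$, and let $q_\nu$ be the commonality function of $\nu$. Then
$$\log q'(B)=\sum_{j=1}^Dp_j\beta^j\big(q_\nu(B)^j-1\big),\qquad q_\nu(B)^j-1=-\sum_{A:\,B\not\subseteq A}\nu^{*j}(A).$$
So $m'$ has a decomposition (1) with weights
$$w'(A)=\exp\Big(-\sum_{j=1}^Dp_j\beta^j\,\nu^{*j}(A)\Big).\tag{6}$$
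Such a weight equals 1 unless $A$ is an intersection of at most $D$ focal sets of $\nu$. ∎

Let $W(k,\alpha,\delta)$ be the maximum of $\ell_\delta(m)$, over all finite frames and all mass functions with $m(\Omega)\ge\alpha$ and at most $k$ focal sets other than $\Omega$.

**Corollary 1** (*Sharp threshold*). Fix $0\le\alpha<1$ and $0<\delta<1/2$. As $k\to\infty$,
$$W(k,\alpha,\delta)=\begin{cases}2^{\Theta(k)}&\text{if }\alpha+\delta<1/2,\\ k^{O(1)}&\text{if }\alpha+\delta>1/2.\end{cases}$$

**Proof.** In the first case, apply Theorem 2 to $m_{k,\alpha}$ with $\mu=1/k$ and $\gamma=1/2-\alpha-\delta$, and recall that $W\le2^k$. In the second case, apply Theorem 3. If $\alpha\le1/2$, take $\gamma=\varepsilon=(\alpha+\delta-1/2)/2$. If $\alpha>1/2$, take $\gamma=\alpha-1/2$ and $\varepsilon=\delta$. ∎

The exponent of Theorem 3 also has the right order when the error is small.

**Proposition 1** (*The exponent above the threshold*). Fix $0<\gamma\le1/4$, $\delta>0$ and an integer $r$ with $1\le r<\frac1{10\gamma}\log\frac\gamma{4\delta}$. There is $c>0$ such that $\ell_\delta(m_{k,1/2+\gamma})\ge ck^r$ for all large $k$.

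**Proof.** See Appendix A.5. ∎

If $\delta\le\gamma^2/16$, then $\gamma/(4\delta)\ge\delta^{-1/2}$. For such $\gamma$ and $\delta$, and $k$ large enough, Theorem 3 and Proposition 1 therefore give
$$W\big(k,\tfrac12+\gamma,\delta\big)=k^{\Theta(\gamma^{-1}\log(1/\delta))},$$
with absolute constants in the exponent.

### 4.3. Uniform errors and the disjunctive decomposition

If the approximation is required to be a mass function, the lower bounds for Example 1 extend to a weaker distance.

**Proposition 2** (*From commonalities to masses*). Let $q$ be the commonality function of $m_{k,\alpha}$. For every mass function $m'$ on the same frame,
$$d(m_{k,\alpha},m')\le8\max_B|q(B)-q'(B)|.$$

**Proof.** See Appendix A.6. ∎

Replacing each focal set by its complement exchanges the conjunctive and disjunctive decompositions [3]. It also turns $q(B)$ into $1-Pl(B)$, where $Pl(B)$ is the total mass of the sets meeting $B$. Finally, it turns $m_{k,0}$ into the uniform probability. Theorems 1 and 2 and Proposition 2 thus give the following.

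**Corollary 2** (*The uniform probability has no short disjunctive approximation*). Fix $\eta<1/16$. Let $m'$ be a mass function on $k$ states with $m'(\emptyset)>0$, so that its disjunctive decomposition exists. Suppose that
$$\forall B\subseteq\Omega,\qquad\big|Pl'(B)-|B|/k\big|\le\eta.$$
Then, for large $k$, at least $2^{ck}$ disjunctive weights of $m'$ differ from 1. The constant $c>0$ depends only on $\eta$, and it can be taken arbitrarily close to 1 when $\eta$ is small enough.

### 4.4. Discussions

*Computation.* Formula (6) only needs the first $D$ conjunctive powers of $\nu$, so it does not require a list of all focal points. One can also apply Theorem 3 in the smaller frame formed by the union of the focal sets. This yields a generalized decomposition in the sense of [5]. The exponent $D$ is large near the threshold, and we make no claim of practical efficiency there.

*Discounting.* Any positive discount makes the classical decomposition exist. Corollary 1 shows that a guarantee of polynomially many weights, at every fixed accuracy, requires a discount rate of at least $1/2$.

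*Nonnegativity.* It is not needed in Theorems 1 and 2, but it is essential in Proposition 2. For fixed $0<\alpha<1/2$, a polynomial of bounded degree approximates $\log(\alpha+(1-\alpha)t)$ on $[0,1]$ to any fixed accuracy. This gives polynomially many weights whose product (1) is uniformly close to $q$. Our results show that, for small error and large $k$, every such short product produces a negative mass.

*Scope.* The lower bounds count weights, so they apply to every algorithm that lists them. They do not exclude implicit descriptions, such as one exploiting the symmetry of Example 1.

## 5. Conclusions and Perspectives

Focal points bound the size of an exact conjunctive decomposition. We have shown that, in the worst case, a small constant error in total variation lowers the exponent of this bound only slightly. For fixed parameters, the worst case changes from exponential to polynomial when the mass of the frame plus the tolerated error crosses $1/2$.

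Two questions remain open. The first is the growth of $W(k,\alpha,\delta)$ on the line $\alpha+\delta=1/2$. The second is whether short *conjunctive* decompositions always exist when only the plausibility function must be approximated. Corollary 2 settles this question for the disjunctive decomposition only.

## Appendix A. Proofs

### A.1. Lemma 3

We use the following form of the two-constants theorem [17, Section 4.3].

> Let $R\subset\mathbb C$ be a bounded domain, $\Delta\subset R$ a closed disc of positive radius, and $\zeta\in R$. There is $\omega\in(0,1]$ such that every holomorphic function $F$ on $R$ with $|F|\le1$ satisfies $|F(\zeta)|\le(\max_\Delta|F|)^\omega$.

All constants below depend only on $\theta$. Put
$$\sigma=\frac{1-\theta}4,\qquad\rho=1-2\sigma,\qquad r=\max\{1,\deg K\}.$$
Thus $\rho-\sigma=\theta+\sigma$ and $\rho+\sigma=1-\sigma$. We may assume $r\le\sigma n/2$. A *grid point* is a number $u/n\in[\rho-\sigma,\rho+\sigma]$ with $u$ an integer.

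**Step 1: a holomorphic remainder.** With the notation of Lemma 2, define
$$h(t)=\sum_{j\ge1}\sum_{a\le\sigma n}h_{j,a}\,t^{-j}e_a(nt).$$
This function is holomorphic for $|t|>\theta$. By (3), on the annulus $\rho-\sigma\le|t|\le\rho+\sigma$ we have
$$|h(t)|\le\sum_{j\ge1}\Big(\frac\theta{\theta+\sigma}\Big)^j=\frac\theta\sigma.$$
By (4) and (5), at every grid point,
$$|p(nt)-\log t-h(t)|\le\frac\theta\sigma(1-\sigma)^{\sigma n}\le\frac\theta\sigma e^{-\sigma^2n}.\tag{7}$$

**Step 2: a global bound.** It follows that $|p(nt)|\le C_0$ at all grid points, for a constant $C_0$. Choose $r+1$ grid points with equal spacing $g=\lfloor\sigma n/r\rfloor/n\ge\sigma/(2r)$. For $|t|\le1$, Lagrange interpolation gives
$$|p(nt)|\le C_0\sum_{j=0}^r\frac{2^r}{g^r\,j!\,(r-j)!}=C_0\frac{(4/g)^r}{r!}\le C_0\Big(\frac{8e}\sigma\Big)^r.$$
Consider
$$\Phi(\zeta)=p(ne^\zeta)-\zeta-h(e^\zeta)$$
on the rectangle $R$ given by $\log(\rho-\sigma)<\operatorname{Re}\zeta<\log(\rho+\sigma)$ and $|\operatorname{Im}\zeta|<3\pi$. There is a constant $C_1>\max\{1,\theta/\sigma\}$ such that $|\Phi|\le M:=C_1^r$ on the closure of $R$.

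**Step 3: smallness on a disc.** The function $\varphi(t)=\Phi(\log t)$, with the principal logarithm, is holomorphic near the disc $|t-\rho|\le\sigma$ and bounded by $M$ on it. Fix $\kappa\in(0,\sigma/9]$ with $\kappa\log(16e)\le\sigma^2$, and let $J=\lfloor\kappa n\rfloor$.

Let $t_1,\dots,t_J$ be the grid points in $[\rho,\rho+J/n)$, and let $I$ be the polynomial of degree below $J$ interpolating $\varphi$ at these points. Suppose $|t-\rho|\le J/n$, so that $|t-t_j|\le2J/n\le2\kappa$. Hermite's formula reads
$$\varphi(t)-I(t)=\frac1{2\pi i}\oint_{|z-\rho|=\sigma}\frac{\varphi(z)}{z-t}\prod_{j=1}^J\frac{t-t_j}{z-t_j}\,dz.$$
On the contour, $|z-t|$ and $|z-t_j|$ are at least $\sigma-\kappa\ge8\sigma/9\ge8\kappa$. Hence $|\varphi(t)-I(t)|\le2M4^{-J}$.

Lagrange's formula and (7) give
$$|I(t)|\le Me^{-\sigma^2n}\frac{(4J)^{J-1}}{(J-1)!}\le Me^{-\sigma^2n}(4e)^J\le M4^{-J}.$$
For large $n$, we conclude that $|\varphi|\le3M4^{-J}$ on the fixed disc $|t-\rho|\le\kappa/2$.

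**Step 4: going once around the origin.** Let $\zeta_0=\log\rho$. By Step 3, $|\Phi|\le3M4^{-J}$ on a fixed disc around $\zeta_0$. The two-constants theorem, applied to $\Phi/(3M)$, gives
$$|\Phi(\zeta_0+2\pi i)|\le3M4^{-\omega J}$$
for a constant $\omega\in(0,1]$. But $\Phi(\zeta_0+2\pi i)-\Phi(\zeta_0)=-2\pi i$. Therefore
$$2\pi\le6\,C_1^r\,4^{-\omega J}.$$
This gives $r\ge\omega J\log4/\log C_1$, which is linear in $n$. ∎

### A.2. Lemma 4

As in the method of dual polynomials [18], we construct a linear functional that vanishes on polynomials of low degree. It will be large on the logarithm in (5) and small on the other terms of the right-hand side.

We may assume $\eta<1/2$. Put $\varepsilon=\eta/2$, and choose $\tau\in(0,\varepsilon/4)$ so small that
$$(6e^2/\tau^3)^\tau<2^\varepsilon.\tag{8}$$
Set
$$\theta=\tau^2/20,\qquad s=\lceil\tau n\rceil,\qquad v=\lfloor(1-\varepsilon)n\rfloor.$$
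For large $n$, we have $v-2s\ge(1-\eta)n$. It thus suffices to prove $\deg p\ge v-2s$.

**Step 1: the functional.** Let $\Pi(z)=\prod_{u=s}^v(1-z/u)$, and let $\Pi_s$ be its Taylor polynomial of degree $s$ at 0. Define $c_u$ and $\Lambda$ by
$$\Psi(z):=\frac{\Pi_s(z)}{\Pi(z)}=\sum_{u=s}^v\frac{c_u}{u-z},\qquad\Lambda(f)=\sum_{u=s}^vc_uf(u).$$
At infinity, $\Psi(z)=O(|z|^{-(v-2s+1)})$. Expanding in powers of $1/z$ shows that $\Lambda$ vanishes on all polynomials of degree below $v-2s$.

Note that $\sum_{u=s}^v1/u\le1/\tau$. Hence the coefficient of $z^j$ in $\Pi$ has absolute value at most $\tau^{-j}/j!$.

**Step 2: the logarithm.** Since $\sum_uc_u=0$, integrating the partial fractions gives
$$-\Lambda\big(\log(u/n)\big)=\int_0^\infty\Psi(-y)\,dy.$$
For $y\ge0$, the number $\Psi(-y)$ is the probability that a sum of independent Bernoulli variables, with parameters $y/(u+y)$ for $s\le u\le v$, is at most $s$. In particular, it is nonnegative.

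The mean of this sum is at most $y/\tau$. By Markov's inequality, $\Psi(-y)\ge1/2$ for $y\le\tau^2n/2$. Therefore
$$\big|\Lambda\big(\log(u/n)\big)\big|\ge\tau^2n/4.\tag{9}$$

**Step 3: the other terms.** Let $f(z)=(n/z)^je_a(z)$ with $j\ge1$. If $a>v$, then $\Lambda(f)=0$, so assume $a\le v$. The only possible pole of $f$ is 0. The residue theorem on the annulus $2\theta n<|z|<2n$ gives
$$|\Lambda(f)|\le2\theta n\max_{|z|=2\theta n}|f\Psi|+2n\max_{|z|=2n}|f\Psi|.\tag{10}$$

On the inner circle, $|z|/u\le1/2$ for all $u\ge s$. Hence
$$|\Pi(z)|\ge e^{-2|z|/\tau},\qquad|\Pi(z)-\Pi_s(z)|\le2^{-s}e^{2|z|/\tau}.$$
It follows that $|\Psi(z)-1|\le2^{-\tau n}e^{8\theta n/\tau}\le1$. Also $|e_a(z)|\le1$ by (3), because $2\theta\le\varepsilon$. So the first term of (10) is at most $4\theta n\,(2\theta)^{-j}$.

On the outer circle, every factor $|z-b|/(n-b)$ with $0\le b<n$ is at least 1. Thus $|f(z)|\le|e_v(z)|$. Cancelling common factors gives
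$$\left|\frac{e_v(z)}{\Pi(z)}\right|=\frac{\prod_{b=0}^{s-1}|z-b|}{|z-v|\,(s-1)!\,\binom nv}\le\frac{(3n)^s}{s!\,\binom nv}\le\Big(\frac{3e}\tau\Big)^s2^{-\varepsilon n}.$$
Here we used $\varepsilon n\le n-v\le n/2$, which implies $\binom nv\ge2^{\varepsilon n}$. Moreover,
$$|\Pi_s(z)|\le\sum_{b=0}^s\frac{(2n/\tau)^b}{b!}\le\Big(\frac{2en}{\tau s}\Big)^s\le\Big(\frac{2e}{\tau^2}\Big)^s.$$
So the second term of (10) is at most $2n\,(6e^2/\tau^3)^s2^{-\varepsilon n}$. By (8), this tends to 0, uniformly in $j$ and $a$.

**Step 4: conclusion.** Suppose $\deg p<v-2s$. Identity (5) holds for $s\le u\le v$, since $s>\theta n$. Apply $\Lambda$ to it. Using (9), Step 3 and $\sum_a|h_{j,a}|\le\theta^j$, we obtain
$$\frac{\tau^2n}4\le\sum_{j\ge1}\theta^j\,4\theta n\,(2\theta)^{-j}+o(1)=\frac{\tau^2n}5+o(1).$$
This is false for large $n$. ∎

### A.3. Lemma 5

For formal power series, write $F\succeq G$ if $F-G$ has nonnegative coefficients. Put
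$$X=\sum_{j=1}^r\frac{(-1)^{j-1}}js^j,\qquad V=\sum_{j=r+1}^{2r+1}s^j,\qquad M=150r^5,\qquad L=5r^2.$$
Then $P_r=X+MV$.

**Step 1: powers of $V$ absorb the signs of $X$.** We first show that $X(1+s)^L\succeq0$, using a multiplier in the manner of Pólya [19]. We have
$$X=\frac s2+\frac{s^r}{2r}+\sum_{\substack{2\le j<r\\j\text{ even}}}s^{j-1}\Big(\frac1{2(j-1)}-\frac sj+\frac{s^2}{2(j+1)}\Big).$$
Multiply the quadratic in parentheses by $(1+s)^L$. For integers $a,b\ge0$ with $a+b=L+2$, the coefficient of $s^a$ in the product is
$$\frac{L!}{a!\,b!}\Big(\frac{b(b-1)}{2(j-1)}-\frac{ab}j+\frac{a(a-1)}{2(j+1)}\Big).$$
Put $y=b-a$ and $z=a+b$. Multiplied by $2j(j^2-1)$, the last parenthesis becomes
$$\Big(j^2-\frac12\Big)y^2+jyz+\frac{z^2}2-j(j+1)b-j(j-1)a.$$
Minimizing over $y$ shows that the first three terms sum to at least
$$z^2\Big(\frac12-\frac{j^2}{4j^2-2}\Big)\ge\frac{z^2}5.$$
The last two terms sum to at least $-r^2z$. Since $z>5r^2$, the coefficient is nonnegative.

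As $r$ is odd, $V$ is the product of $1+s$ and a polynomial with nonnegative coefficients. Consequently,
$$X^iV^j\succeq0\qquad\text{whenever }j\ge Li.\tag{11}$$

**Step 2: splitting the exponential.** For each $j\ge0$, write $e^X=U_j+R_j$, where
$$U_j=\begin{cases}1+s&\text{if }j<Lr,\\\sum_{0\le i\le j/L}X^i/i!&\text{if }j\ge Lr.\end{cases}$$
By (11), we have $(U_j-1)V^j\succeq0$ for all $j$. Hence
$$\sum_{j\ge0}U_j\frac{(MV)^j}{j!}\succeq e^{MV}+s.\tag{12}$$
Each $R_j$ only has terms of degree above $r$. For $j<Lr$, this holds because $X$ agrees with $\log(1+s)$ up to degree $r$. For $j\ge Lr$, it holds because $X$ has no constant term.

**Step 3: bounding the remainders.** Let $n>r$ and $b=\lceil n/(2r+1)\rceil$. Then $b(r+1)\le n\le b(2r+1)$, so the coefficient of $s^n$ in $V^b$ is at least 1.

Define $i_0=b$ if $j<Lr$, and $i_0=\max\{b,\lfloor j/L\rfloor+1\}$ otherwise. In both cases, $j+b\le2Lr\,i_0$. Since $X^i$ has degree $ri$, only the terms $X^i/i!$ with $i\ge i_0$ contribute to the coefficient $[s^n]R_j$.

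Let $x=\sum_{i=1}^r1/i$, so that $x\le r$ and $e^x\le er$. For $i\ge b$, we have $i!/(i-b)!\ge(i!)^{b/i}\ge(i/e)^b$. Therefore
$$|[s^n]R_j|\le\sum_{i\ge i_0}\frac{x^i}{i!}\le\Big(\frac{ex}{i_0}\Big)^be^x\le\Big(\frac{e^2r^2}{i_0}\Big)^b\le\Big(\frac{10e^2r^5}{j+b}\Big)^b\le\Big(\frac M{2(j+b)}\Big)^b.$$
It follows that
$$R_j\succeq-\sum_{b\ge1}\frac{(MV)^b}{2^b(j+b)^b}.$$
Since $j!\,(j+b)^b\ge(j+b)!$, we obtain
$$\sum_{j\ge0}R_j\frac{(MV)^j}{j!}\succeq-\sum_{j\ge0}\sum_{b\ge1}2^{-b}\frac{(MV)^{j+b}}{(j+b)!}\succeq-\big(e^{MV}-1\big).$$
Adding (12) gives $e^{X+MV}\succeq1+s$. ∎

### A.4. Theorem 2

We may assume $\ell(m')<\infty$. Take $\mu_0\le\gamma^2/16$, and put $b=4\mu/\gamma\le\gamma/4$.

Group the indices greedily into disjoint blocks $I_1,\dots,I_n$, each of total mass in $[b,b+\mu)$, until the remaining indices have total mass below $b$. Then $nb\le1$, and so $n\mu\le\gamma/4$. It follows that
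$$nb\ge\sum_im(A_i)-b-n\mu\ge\frac12+\delta+\frac\gamma2.$$
In particular, $n\ge\gamma/(8\mu)$, which is large if $\mu_0$ is small enough.

Apply Lemma 1 with $T_j=\{\omega_i:i\in I_j\}$. By irredundancy, the monomial of $A_i$ is exactly $x_j$ when $i\in I_j$. Thus $q(B(x))$ has nonnegative coefficients summing to 1, and each $x_j$ has coefficient at least $b$. Replacing $m$ by $m'$ changes this polynomial by at most $2\delta$ in norm. Hence
$$q'(B(x))=nb\,(S+H),\qquad\|H\|\le\frac{1-nb+2\delta}{nb}=1-\frac{2nb-1-2\delta}{nb}\le1-\gamma.$$
Up to a constant, the polynomial $K$ associated with $m'$ is therefore a $(1-\gamma)$-logarithm.

Let $n'=\lceil(1-\gamma/2)n\rceil$, which is at most $(1-\gamma/4)n$ for large $n$. Apply Property 1, and then Lemma 3 with $\theta=(1-\gamma)/(1-\gamma/2)$. Every set of $n'$ variables contains the variables of a monomial of $K$ of degree at least $c'n'$, where $c'>0$ depends only on $\gamma$.

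A uniformly random set of $n'$ variables contains a given such monomial with probability at most $(n'/n)^{c'n'}$. The union bound gives
$$\ell(m')\ge(1-\gamma/4)^{-c'n'}\ge e^{c/\mu},$$
for a constant $c>0$ depending only on $\gamma$. ∎

### A.5. Proposition 1

Put $\alpha=1/2+\gamma$ and $\beta=(1-\alpha)/\alpha$. Since $\gamma\le1/4$, we have $e^{-5\gamma}\le\beta<1$. The assumption on $r$ implies $\delta/\gamma<1/4$.

Let $m'$ have finite length and lie within distance $\delta$ of $m_{k,\alpha}$. With $T_j=\{j\}$ in Lemma 1, its commonality function is $G=G_0+E$, where $G_0=\alpha(1+\beta S)$ and $\|E\|\le2\delta$. The geometric series gives
$$\|1/G_0\|\le\frac1{\alpha(1-\beta)}=\frac1{2\gamma}.$$
Thus $\|E/G_0\|\le\delta/\gamma$, so $G$ is positive and $K=\log G$ everywhere. The logarithmic series gives
$$\|K-\log G_0\|\le-\log(1-\delta/\gamma)\le2\delta/\gamma.\tag{13}$$

The coefficient of a monomial of degree $j\ge1$ in $\log G_0$ is the $j$-th finite difference at 0 of $u\mapsto\log(1+\beta u/k)$. It equals the $j$-th derivative at some point of $[0,j]$. For fixed $j$, its absolute value is therefore $(1+o(1))(j-1)!\,(\beta/k)^j$.

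As $k\to\infty$, the total norm of the terms of degrees $r$ to $2r-1$ thus tends to
$$\sum_{j=r}^{2r-1}\frac{\beta^j}j\ge\frac{\beta^{2r}}2\ge\frac{e^{-10\gamma r}}2>\frac{2\delta}\gamma.$$
Each of these terms has a coefficient of size $O(k^{-r})$. By (13), at least $ck^r$ of their monomials must occur in $K$, for some $c>0$ and all large $k$. Lemma 1 concludes the proof. ∎

### A.6. Proposition 2

Write $m=m_{k,\alpha}$ and $\eta=\max_B|q(B)-q'(B)|$. Let $p_0=m'(\Omega)$, let $p_1$ be the total mass given by $m'$ to the sets $\Omega\setminus\{i\}$, and let $p_2=1-p_0-p_1$. Taking $B=\Omega$ gives $|p_0-\alpha|\le\eta$.

Averaging over all subsets $B$ gives
$$\frac{1+\alpha}2-\eta\le\sum_Am'(A)\,2^{-|\Omega\setminus A|}\le p_0+\frac{p_1}2+\frac{p_2}4=\frac{1+p_0}2-\frac{p_2}4.$$
Hence $p_2\le6\eta$.

Let $Y$ be the set of all $i$ with $m'(\Omega\setminus\{i\})<m(\Omega\setminus\{i\})$, and put
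$$\Sigma=\sum_{i\in Y}(m-m')(\Omega\setminus\{i\}).$$
Taking $B=\Omega\setminus Y$ gives $\alpha-p_0+\Sigma-p_2\le\eta$. Finally,
$$d(m,m')=\max\{\alpha-p_0,0\}+\Sigma\le(\alpha-p_0+\Sigma)+\eta\le8\eta.\qquad∎$$
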